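\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title[Comparison of delays in the control]{Comparison of delays in the control for linear stochastic systems with convex costs and applications to optimal advertising and time-to-build}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when one distribution $\mu$ of the delay in the control is at least as good as another one, $\nu$, for every cost. The state equation is linear, with a scalar depreciation rate $a>0$, additive isotropic noise and no delay in the state. Controls are bounded, and the running cost is a convex function of the state plus a convex function of the control, the latter minimal at zero.
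In dimension at least two, both for discounted and for long-run average costs, the answer is that $\nu$ must be the convolution of $\mu$ with a further delay.
In dimension one the answer is different. For long-run average costs, $\mu$ is always at least as good as the pure delay $m$ if and only if $\int e^{as}\mu(ds)\le e^{am}$. Thus the pure delay is the worst lag with a given exponential mean, and a one-dimensional problem gives the sharp bound for a whole family of infinite-dimensional ones. This follows from a convex order inequality for steady states under monotone gradient feedbacks.
For discounted scalar problems with nonnegative controls, increasing utility and an impatience condition, we identify the order with a second order stochastic dominance.
\end{abstract}

\maketitle

\section{Introduction}

We study how the value of a stochastic optimal control problem depends on the delay with which the control acts. The state follows the stochastic delay differential equation in $\R^n$
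\begin{equation}\label{eq:state}
\begin{cases}
\displaystyle dy(t)=\Big[-ay(t)+\int_{[0,\infty)}u(t-s)\,\mu(ds)\Big]dt+\sigma\,dW(t),\quad t\ge0,\\[6pt]
y(0)=x,\qquad u(s)=0\ \text{ for } s<0,
\end{cases}
\end{equation}
where $a,\sigma>0$ and $u$ takes values in a compact convex set $U$. The \emph{lag} $\mu$ is a compactly supported probability measure on $[0,\infty)$, and the lag $\delta_m$ is called the \emph{pure delay} $m$. For convex $g$ and $h$, with $h\ge h(0)=0$, one minimizes
\begin{equation}\label{eq:J}
J^\rho_\mu(x;u)=\E\int_0^\infty e^{-\rho t}\big[g(y(t))+h(u(t))\big]dt .
\end{equation}
We denote the value by $V^\rho_\mu(x)$ and the long-run average value by $\Lambda_\mu=\limsup_{\rho\downarrow0}\rho V^\rho_\mu(x)$.

For a general lag this problem is infinite-dimensional. De Feo \cite{deFeo} treats lags with a square integrable density off the origin, together with delays in the state and controlled diffusion. He proves that, for large $\rho$, the value function is the only viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation in a Hilbert space, and he applies this to advertising and to investment with time-to-build. Other approaches are developed in \cite{GM06,GM17,GM23}, and \cite{FFFG} surveys the economic models. These results concern one lag at a time. They do not tell which of two carryover profiles, or which of two construction schedules, is preferable. The comparison principle for the HJB equation does not answer this either, because the Hamiltonians of two lags are not ordered.

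We address this question. Our main result concerns the \emph{exponential mean}
\begin{equation}\label{eq:mean}
m(\mu):=\frac1a\log\int e^{as}\mu(ds).
\end{equation}
For $n=1$ we prove that
\begin{equation}\label{eq:main}
\Lambda_\mu\le\Lambda_{\delta_m}\ \text{ for every cost }(g,h,U)\qquad\Longleftrightarrow\qquad m(\mu)\le m,
\end{equation}
see Theorems \ref{th:worst} and \ref{th:scalar}. So, at a fixed exponential mean, spreading a pure delay never raises the long-run cost, whatever the size and the shape of the spread. The problem with a pure delay is one-dimensional. Its optimal control, used without change, satisfies the bound for all lags with that exponential mean. The reason is an inequality in the convex order between steady states (Theorem \ref{th:cx}). It holds in every dimension for monotone gradient feedbacks, and so it also covers some multidimensional costs (Assumption \ref{hp:grad}).

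For $n\ge2$ and arbitrary convex costs the situation is rigid, and we describe it completely. The lag $\mu$ is always at least as good as $\nu$ exactly when $\nu=\mu*\tau$ for some lag $\tau$. This is true for each discount rate and for the long-run criterion (Theorem \ref{th:blackwell}). In particular, \eqref{eq:main} fails in the plane. We also describe the order completely for discounted scalar problems with nonnegative controls and an increasing utility satisfying an impatience condition. There it is a second order stochastic dominance (Theorem \ref{th:monotone}).

The long-run scalar order lies strictly between these two orders. Indeed, bringing a delivery forward may raise the optimal cost (Proposition \ref{prop:faster}). We determine this order when one of the two lags is a pure delay, and we leave the general case open. Delays in the state are not treated.

We now recall the closest earlier work. The reduction of a pure delay to finite dimension goes back to the inventory position of \cite{KS} and to predictor methods \cite{Artstein}; see \cite{AFPV} for its use with time-to-build. Song \cite{Song} compares random lead times in an inventory model. She finds that more variability is always harmful, while a longer lead time need not be. Stolyar and Wang \cite{SW} show that independent exponential lead times, which let orders cross, can be exploited to reduce costs when the demand rate is high. In \eqref{eq:state} every order is split deterministically, and we know of no earlier result of the form \eqref{eq:main}.

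Several ideas are borrowed. Theorem \ref{th:blackwell} is modelled on Blackwell's comparison of experiments \cite{Blackwell}, which for location experiments also leads to convolution (see \cite{Lehmann}). The additional difficulty here is that only autonomous convex costs and one fixed noise are available as tests. The sufficiency part of Theorem \ref{th:monotone} is a stochastic version of the time dominance of cash flows \cite{Ekern}. Proposition \ref{prop:faster} rests on the classical limitation caused by non-minimum phase zeros \cite{QD}. Proving a convex inequality by interpolation, integration by parts and a contraction estimate is a scheme used by Harg\'e \cite{Harge} for Gaussian measures. Here the interpolation runs through lags, and the contraction comes from the feedback.

Section \ref{sec:setup} contains the setting. In Section \ref{sec:pure} we reduce the pure delay to finite dimension, and in Section \ref{sec:worst} we prove that it is the worst lag. Section \ref{sec:nec} provides necessary conditions, which we use in Section \ref{sec:orders} to identify the orders. In Section \ref{sec:appl} we return to the two models of \cite{deFeo}.

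\section{Setup and assumptions}\label{sec:setup}

Fix $a,\sigma>0$ and a standard Brownian motion $W$ in $\R^n$ with its augmented filtration. A control is a progressively measurable $U$-valued process, extended by zero to negative times. By a \emph{cost} we mean a triple $(g,h,U)$ satisfying the following.

\begin{assumption}\label{hp:cost}
\begin{enumerate}[(i)]
\item $g\colon\R^n\to\R$ is convex, and $|g(y)|\le C(1+|y|^k)$ for some $C>0$, $k\ge1$.
\item $U\subset\R^n$ is compact and convex, and contains $0$.
\item $h\colon U\to[0,\infty)$ is continuous and convex, and $h(0)=0$.
\end{enumerate}
\end{assumption}

By convexity, the subgradients of $g$ at $y$ are bounded by $C(1+|y|^{k-1})$. Here and below $C$ may change from line to line.

Let
\[
\xi(t)=e^{-at}x+\sigma\int_0^te^{-a(t-r)}dW(r)
\]
be the uncontrolled state, $P_t$ its transition semigroup and $\gamma$ its invariant Gaussian law. For $t\ge0$ set
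\[
Q(t)=\int_0^te^{-a(t-r)}u(r)\,dr,\qquad K_\mu(t)=\int_{[0,t]}e^{-a(t-s)}\mu(ds),
\]
and let $Q(t)=0$ for $t<0$. The solution of \eqref{eq:state} is
\begin{equation}\label{eq:sol}
y^\mu(t)=\xi(t)+\int Q(t-s)\,\mu(ds)=\xi(t)+\int_0^tK_\mu(t-r)u(r)\,dr .
\end{equation}
Moreover,
\begin{equation}\label{eq:intK}
\int_0^tK_\mu(r)\,dr=\frac1a\int\big(1-e^{a(s-t)}\big)^+\mu(ds),\qquad \int_0^\infty K_\mu(r)\,dr=\frac1a .
\end{equation}
Hence $y^\mu-\xi$ is bounded uniformly in $t$, $\mu$ and $u$, so $V^\rho_\mu$ and $\Lambda_\mu$ are finite. The effect of $x$ on the state decays like $e^{-at}$, so $\Lambda_\mu$ does not depend on $x$. For the same reason it would not be changed by a nonzero past of the control.

\begin{definition}
Let $\mu,\nu$ be lags.
\begin{enumerate}[(i)]
\item We write $\mu\preceq_*\nu$ if $\nu=\mu*\tau$ for some lag $\tau$.
\item We write $\mu\preceq_a\nu$ if $\int_0^tK_\mu\ge\int_0^tK_\nu$ for every $t\ge0$.
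\end{enumerate}
\end{definition}

By \eqref{eq:intK}, $\mu\preceq_a\nu$ means that $\int\varphi(e^{as})\mu(ds)\le\int\varphi(e^{as})\nu(ds)$ for all $\varphi=\min(\cdot,e^{at})$, or equivalently for all nondecreasing concave $\varphi$. This is second order stochastic dominance for the variable $e^{as}$. In particular,
\begin{equation}\label{eq:dirac}
\mu\preceq_a\delta_m\iff m(\mu)\le m,\qquad\qquad \delta_m\preceq_a\mu\iff m\le\min\supp\mu .
\end{equation}
For the first equivalence take $t$ large in one direction and use Jensen's inequality in the other. For the second take $t=m$.

\begin{lemma}\label{lem:garbling}
If $\mu\preceq_*\nu$, then $V^\rho_\mu\le V^\rho_\nu$ for every cost and every $\rho>0$. Hence $\Lambda_\mu\le\Lambda_\nu$.
\end{lemma}
\begin{proof}
Let $\nu=\mu*\tau$ and let $u$ be a control. Then $\tilde u(t)=\int u(t-s)\tau(ds)$ is a control, and it produces under $\mu$ the state that $u$ produces under $\nu$. Jensen's inequality and $h\ge h(0)=0$ give $\int_0^\infty e^{-\rho t}h(\tilde u)\,dt\le\int_0^\infty e^{-\rho t}h(u)\,dt$.
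\end{proof}

\section{Finite dimensional representation of the pure delay}\label{sec:pure}

Fix $m\ge0$ and put $c=e^{am}$. We call $z=\xi+cQ$ the \emph{position}. It solves
\begin{equation}\label{eq:z}
dz(t)=[-az(t)+cu(t)]dt+\sigma\,dW(t),\qquad z(0)=x .
\end{equation}
For every lag with $m(\mu)=m$ the position is the current state plus a weighted sum of the pending orders:
\begin{equation}\label{eq:position}
z(t)=y^\mu(t)+\int\!\int_{t-s}^te^{a(r+s-t)}u(r)\,dr\,\mu(ds).
\end{equation}

\begin{definition}
A \emph{monotone gradient feedback} is a Borel map $\beta\colon\R^n\to\R^n$ such that $-\beta(z)\in\partial\psi(z)$ for all $z$, where $\psi$ is convex and Lipschitz. We associate with it the probability measure
\[
\Pi(dz)=\mathrm{const}\cdot\exp\big(-(a|z|^2+2c\psi(z))/\sigma^2\big)\,dz .
\]
\end{definition}

For $n=1$ these feedbacks are exactly the bounded nonincreasing functions. Consider \eqref{eq:z} with $u=\beta(z)$. By the monotonicity of $\partial\psi$, two solutions with the same noise and initial points $x,x'$ satisfy
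\begin{equation}\label{eq:contr}
|z^x(t)-z^{x'}(t)|\le e^{-at}|x-x'| .
\end{equation}
A weak solution exists by Girsanov's theorem. By the Yamada--Watanabe theorem the closed loop equation therefore has a unique strong solution.

\begin{assumption}\label{hp:grad}
One of the following holds.
\begin{enumerate}[(i)]
\item $n=1$.
\item $g$, $h$ and $U$ are invariant under orthogonal transformations.
\item $h(u)=\kappa|u|^2$ with $\kappa>0$, the function $g$ is Lipschitz with constant $L$, and $U$ contains the ball $\{|u|\le L/(2\kappa a)\}$.
\end{enumerate}
\end{assumption}

\begin{prop}\label{prop:pure}
Let Assumptions \ref{hp:cost} and \ref{hp:grad} hold and let $\rho>0$. There is a $U$-valued monotone gradient feedback $\beta$ such that $u^*=\beta(z)$ is optimal for the lag $\delta_m$ and every $x$.
\end{prop}
\begin{proof}
By \eqref{eq:sol}, $y^{\delta_m}(t)=\xi(t)$ for $t\le m$, and
\[
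y^{\delta_m}(t+m)=e^{-am}z(t)+\big[\xi(t+m)-e^{-am}\xi(t)\big],\qquad t\ge0 .
\]
The bracket is independent of the past at time $t$. Hence $V^\rho_{\delta_m}=\int_0^me^{-\rho t}P_tg\,dt+w$, where
\[
w(x)=\inf_u\E\int_0^\infty e^{-\rho t}\big[e^{-\rho m}P_mg(z(t))+h(u(t))\big]dt .
\]
The function $w$ is convex with polynomial growth. By dynamic programming \cite[Section 4.3]{Pham} it is a viscosity solution of
\begin{equation}\label{eq:HJB}
\rho w=\frac{\sigma^2}2\Delta w-az\cdot Dw+e^{-\rho m}P_mg+\min_{u\in U}\{cu\cdot Dw+h(u)\}\qquad\text{in }\R^n .
\end{equation}
The supersolution property bounds $\Delta w$ locally from above, so convexity gives $w\in C^{1,1}_{\rm loc}$. Then $\Delta w$ is locally Lipschitz by \eqref{eq:HJB}, and $w\in C^2$. By It\^o's formula, a Borel selection $\beta$ of minimizers in \eqref{eq:HJB} is optimal as soon as its closed loop equation has a strong solution. It remains to choose $\beta$ of monotone gradient type.

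In case (i) take the smallest minimizer. It is nonincreasing in $w'(z)$, hence in $z$.

In case (ii) $w$ is radial and $|Dw|$ is nondecreasing in $|z|$. The minimizer of least norm has the form $-\chi(|z|)z/|z|$ with $\chi\ge0$ nondecreasing, and it vanishes at $z=0$. Take $\psi(z)=\int_0^{|z|}\chi$.

In case (iii) $P_mg$ has Lipschitz constant at most $L/c$, so $|Dw|\le L/(ca)$. Hence $-cDw/(2\kappa)$ belongs to $U$ and is the minimizer. Take $\psi=cw/(2\kappa)$.
\end{proof}

\section{The pure delay as the worst lag}\label{sec:worst}

In this section $u=\beta(z)$ for a monotone gradient feedback $\beta$. The processes $z,u,Q$ depend on the lag only through $m$, so we can deform the lag while keeping them fixed. The next lemma gives the sign of the basic deformation, which advances the whole lag and postpones its last part.

\begin{lemma}\label{lem:key}
Let $\psi$ be smooth, with bounded derivatives of all positive orders. Let $g$ be smooth and convex, with derivatives of polynomial growth. Let the initial point have law $\Pi$ and be independent of $W$. If $\nu$ is a lag supported in $[0,T]$ with $m(\nu)=m$, then
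\begin{equation}\label{eq:key}
\E\Big[Dg(y^\nu(t))\cdot\Big(\int Q'(t-s)\,\nu(ds)-ce^{-aT}Q'(t-T)\Big)\Big]\le0\qquad\forall t>T .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: stationarity.} Write $y=y^\nu$, $v(t)=\int u(t-s)\nu(ds)$ and
\[
N(t)=\xi(t)-e^{-aT}\xi(t-T)=\sigma\int_{t-T}^te^{-a(t-r)}dW(r).
\]
Since $Q'=u-aQ$, we have $\int Q'(t-s)\nu(ds)=v(t)-ay(t)+a\xi(t)$ and $cQ'=cu-az+a\xi$. So the vector multiplying $Dg$ in \eqref{eq:key} equals
\begin{equation}\label{eq:three}
\big[v(t)-ay(t)\big]-e^{-aT}\big[cu(t-T)-az(t-T)\big]+aN(t).
\end{equation}
Because $m(\nu)=m$, we have $K_\nu(r)=ce^{-ar}$ for $r\ge T$. Thus \eqref{eq:sol} gives
\[
y(t)=e^{-aT}z(t-T)+N(t)+\int_{t-T}^tK_\nu(t-r)u(r)\,dr,\qquad t\ge T .
\]
Therefore $y(t)$ and the three terms of \eqref{eq:three} are fixed functions of $z(t-T)$ and of the increments of $W$ on $[t-T,t]$. Denoting the density of $\Pi$ by the same letter, the drift of $z$ is
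\begin{equation}\label{eq:score}
c\beta(z)-az=\tfrac{\sigma^2}2D\log\Pi(z),
\end{equation}
so $z$ is stationary. The joint law of these quantities is thus the same for all $t\ge T$, and we compute at $t=T$.

\emph{Step 2: contraction.} For $r\le t$ let $\Gamma(r,t)$ solve
\[
\partial_t\Gamma(r,t)=-\big(aI+cD^2\psi(z(t))\big)\Gamma(r,t),\qquad\Gamma(r,r)=I .
\]
As $D^2\psi\ge0$, its operator norm is at most $e^{-a(t-r)}$. The derivative of $z(t)$ in the initial point is $\Gamma(0,t)$, and its Malliavin derivative at time $r\le t$ is $\sigma\Gamma(r,t)$ \cite[Section 2.2]{Nualart}. Now
\begin{equation}\label{eq:yz}
y(t)=\xi(t)+c^{-1}\int(z-\xi)(t-s)\,\nu(ds),\qquad t\ge T .
\end{equation}
Hence the corresponding derivatives of $y(T)$ are $M(0)$ and $\sigma M(r)$, where
\[
M(r)=e^{-a(T-r)}\int\Big[\mathbf 1_{\{s>T-r\}}I+\mathbf 1_{\{s\le T-r\}}e^{a(T-s-r)}\Gamma(r,T-s)\Big]\frac{e^{as}}c\,\nu(ds).
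\]
The matrix in brackets has norm at most one, and $c^{-1}e^{as}\nu(ds)$ is a probability measure. So $|M(r)|\le e^{-a(T-r)}$. Since $D^2g\ge0$, it follows that
\begin{equation}\label{eq:trace}
\tr\big[D^2g(y(T))M(r)\big]\le e^{-a(T-r)}\Delta g(y(T)),\qquad 0\le r\le T .
\end{equation}

\emph{Step 3: integration by parts.} Put $G=\frac{\sigma^2}2\E\,\Delta g(y(T))$. The function $t\mapsto\E g(y(t))$ is constant for $t\ge T$. By It\^o's formula and Step 1,
\[
\E\big[Dg(y(T))\cdot(v(T)-ay(T))\big]=-G .
\]
Integrating by parts in the initial point, and using \eqref{eq:score} and \eqref{eq:trace}, we get
\[
-\E\big[Dg(y(T))\cdot(cu(0)-az(0))\big]=\tfrac{\sigma^2}2\,\E\tr\big[D^2g(y(T))M(0)\big]\le e^{-aT}G .
\]
Integrating by parts on the Wiener space, and using \eqref{eq:trace} again, we get
\[
a\,\E\big[Dg(y(T))\cdot N(T)\big]=a\sigma^2\int_0^Te^{-a(T-r)}\,\E\tr\big[D^2g(y(T))M(r)\big]dr\le(1-e^{-2aT})G .
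\]
By \eqref{eq:three}, the left side of \eqref{eq:key} is at most $-G+e^{-2aT}G+(1-e^{-2aT})G=0$.
\end{proof}

\begin{theorem}\label{th:cx}
Let $\mu$ be a lag supported in $[0,d]$ and let $m=m(\mu)$. Let $u=\beta(z)$ for a monotone gradient feedback $\beta$, and let the initial point have law $\Pi$ and be independent of $W$. Then, for every convex $g$ of polynomial growth,
\[
\E\,g(y^\mu(t))\le\E\,g(y^{\delta_m}(t))\qquad\forall t>d .
\]
\end{theorem}
\begin{proof}
\emph{Step 1.} Suppose first that $\psi$ and $g$ are as in Lemma \ref{lem:key}. For $r\in[0,d]$ define
\[
\ell(r)=m-\frac1a\log\int e^{a(s\wedge r)}\mu(ds)\ge0,\qquad T(r)=r+\ell(r),
\]
and let $\mu_r$ be the image of $\mu$ under $s\mapsto(s\wedge r)+\ell(r)$. Then $\mu_0=\delta_m$ and $\mu_d=\mu$. Each $\mu_r$ is supported in $[0,T(r)]$ and satisfies $m(\mu_r)=m$. The function $\ell$ is Lipschitz. If $r\in(0,d)$ is not an atom of $\mu$, then $\ell'(r)=-q(r)$, where
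\[
q(r)=\frac{e^{ar}\mu((r,d])}{\int e^{a(s\wedge r)}\mu(ds)}=c^{-1}e^{aT(r)}\mu((r,d])\in[0,1].
\]
So $T$ is nondecreasing, and $T(r)\le T(d)=d<t$.

The paths of $Q$ are $C^1$ on $(0,\infty)$, with $|Q'|\le2\sup|\beta|$. By \eqref{eq:sol}, $r\mapsto y^{\mu_r}(t)$ is Lipschitz with a deterministic constant, and off the atoms of $\mu$ we have
\begin{align*}
\partial_ry^{\mu_r}(t)&=\int\big(q(r)-\mathbf 1_{\{s>r\}}\big)\,Q'\big(t-(s\wedge r)-\ell(r)\big)\,\mu(ds)\\
&=q(r)\Big(\int Q'(t-s)\,\mu_r(ds)-ce^{-aT(r)}Q'(t-T(r))\Big).
\end{align*}
By Lemma \ref{lem:key} the function $r\mapsto\E g(y^{\mu_r}(t))$ is nonincreasing. This gives the claim.

\emph{Step 2.} Mollification and dominated convergence remove the smoothness assumption on $g$. For general $\psi$, let $\psi_\eps$ be its mollifications. They satisfy the assumptions of Lemma \ref{lem:key}, and $\omega_\eps:=\sup|\psi_\eps-\psi|\to0$. Let $z_\eps$ and $z$ be the two closed loop solutions from the same point. The subgradient inequalities give
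\[
\tfrac12\tfrac d{dt}|z_\eps-z|^2\le c\big[\psi_\eps(z)-\psi_\eps(z_\eps)+\psi(z_\eps)-\psi(z)\big]\le2c\,\omega_\eps .
\]
By \eqref{eq:yz}, the states at time $t$ converge uniformly, for both lags. Also $d\Pi_\eps/d\Pi\to1$ uniformly. So the inequality passes to the limit.
\end{proof}

\begin{theorem}\label{th:worst}
Let Assumptions \ref{hp:cost} and \ref{hp:grad} hold. Let $\mu$ be a lag supported in $[0,d]$, let $m=m(\mu)$, and let $u^*$ be the optimal control for $\delta_m$ given by Proposition \ref{prop:pure}. Then
\[
V^\rho_\mu(x)\le J^\rho_\mu(x;u^*)\le V^\rho_{\delta_m}(x)+C(1+|x|^k)\qquad\forall\rho>0,\ x\in\R^n .
\]
The constant $C$ depends only on $n,a,\sigma,d,U$ and the growth bound of $g$; in particular it does not depend on $\rho$. Consequently $\Lambda_\mu\le\Lambda_{\delta_m}$.
\end{theorem}
\begin{proof}
Let $\nu$ be $\mu$ or $\delta_m$, and let $y^{\nu,x}$ be the state under the feedback $\beta$ with initial point $x$. For $t>d$ the contributions of $\xi^x-\xi^{x'}$ to \eqref{eq:yz} cancel, because $m(\nu)=m$. So \eqref{eq:contr} yields
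\[
|y^{\nu,x}(t)-y^{\nu,x'}(t)|\le c^{-1}\int e^{-a(t-s)}\nu(ds)\,|x-x'|=e^{-at}|x-x'| .
\]
Therefore
\[
|\E g(y^{\nu,x}(t))-\E g(y^{\nu,x'}(t))|\le Ce^{-at}(1+|x|^k+|x'|^k).
\]
The moments of $\Pi$ are bounded in terms of $n,a,\sigma,d,U$, since $\beta$ takes values in $U$ and $c\le e^{ad}$. We integrate in $x'$ against $\Pi$ and apply Theorem \ref{th:cx}. This gives
\[
\E g(y^{\mu,x}(t))\le\E g(y^{\delta_m,x}(t))+Ce^{-at}(1+|x|^k),\qquad t>d .
\]
For $t\le d$ the same bound follows from the growth of $g$. The term $h(u^*)$ is the same for both lags, so integration against $e^{-\rho t}dt$ concludes the proof.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

To test a lag we use a small control which is profitable only when the uncontrolled state is very large. From such a point the state relaxes almost deterministically. An autonomous cost then acts like a prescribed function of time.

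For $\rho>0$ let $\gamma^\rho_x=\int_0^\infty\rho e^{-\rho t}\,\mathbb P(\xi(t)\in\cdot)\,dt$, and let $\gamma^0_x=\gamma$. For bounded $f$ and $\rho\ge0$ set
\[
p^\rho_\mu f=\int_0^\infty e^{-\rho r}K_\mu(r)P_rf\,dr .
\]
We consider the property
\begin{equation}\label{eq:test}
\int(p^\rho_\mu f-\kappa)^+d\gamma^\rho_x\ \ge\ \int(p^\rho_\nu f-\kappa)^+d\gamma^\rho_x\qquad\text{for all }\kappa\ge0\text{ and all }x .
\end{equation}

\begin{lemma}\label{lem:small}
Let $\mathbf e$ be a unit vector. Let $g\in C^1$ satisfy Assumption \ref{hp:cost}(i), with $f=-\partial_{\mathbf e}g$ bounded and Lipschitz. Consider the costs with this $g$, with $U=[0,\eps]\mathbf e$ and with $h(u)=\kappa|u|$, for $\eps>0$ and $\kappa\ge0$.
\begin{enumerate}[(i)]
\item If $\rho>0$ and $V^\rho_\mu\le V^\rho_\nu$ for all these costs, then \eqref{eq:test} holds.
\item If $\Lambda_\mu\le\Lambda_\nu$ for all these costs, then \eqref{eq:test} holds with $\rho=0$.
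\end{enumerate}
\end{lemma}
\begin{proof}
Write $u=\eps\alpha\mathbf e$ with $0\le\alpha\le1$. By \eqref{eq:sol} and \eqref{eq:intK},
\[
g(y^\mu(t))=g(\xi(t))-\eps f(\xi(t))\,(K_\mu*\alpha)(t)+O(\eps^2),
\]
with a deterministic bound on the error which is uniform in $t$ and $\alpha$. By Fubini's theorem and the Markov property of $\xi$,
\[
\E\int_0^\infty e^{-\rho t}f(\xi(t))(K_\mu*\alpha)(t)\,dt=\E\int_0^\infty e^{-\rho t}\alpha(t)\,p^\rho_\mu f(\xi(t))\,dt .
\]
Optimizing pointwise in $\alpha$ we obtain, uniformly in $\rho$,
\[
\rho V^\rho_\mu(x)=\int g\,d\gamma^\rho_x-\eps\int(p^\rho_\mu f-\kappa)^+d\gamma^\rho_x+O(\eps^2).
\]
As $\rho\downarrow0$, we have $p^\rho_\mu f\to p^0_\mu f$ uniformly, and $\gamma^\rho_x\to\gamma$ weakly with bounded moments. So the same expansion holds for $\Lambda_\mu$, with $\rho=0$ on the right. Both claims follow by letting $\eps\downarrow0$.
\end{proof}

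Let $\mathcal D$ be the space of smooth functions on $[0,\infty)$ which are constant near $0$ and vanish near $\infty$. For $\phi\in\mathcal D$ define $\theta_\phi\in C_b^\infty(\R)$ by
\[
\theta_\phi(-e^{-at})=\phi(t)\ \ (t\ge0),\qquad\theta_\phi=\phi(0)\ \text{ on }(-\infty,-1],\qquad\theta_\phi=0\ \text{ on }[0,\infty).
\]
If $\phi$ is nonincreasing, so is $\theta_\phi$.

\begin{lemma}\label{lem:scale}
Let $n=1$, $\rho\ge0$, $\phi\in\mathcal D$ and $b\ge0$. Suppose that \eqref{eq:test} holds for $f_L=b+\theta_\phi(\cdot/L)$ and all large $L$. Then
\begin{equation}\label{eq:sup}
\int_0^\infty e^{-\rho r}K_\nu(r)\big(b+\phi(r)\big)dr\le\sup_{t\ge0}\int_0^\infty e^{-\rho r}K_\mu(r)\big(b+\phi(t+r)\big)dr .
\end{equation}
\end{lemma}
\begin{proof}
Consider the continuous function
\[
\bar p_\mu(\zeta)=\int_0^\infty e^{-\rho r}K_\mu(r)\big(b+\theta_\phi(e^{-ar}\zeta)\big)dr,
\]
and define $\bar p_\nu$ likewise. The left side of \eqref{eq:sup} is $\bar p_\nu(-1)$. The right side is $\max_{|\zeta|\le1}\bar p_\mu(\zeta)$, which is nonnegative. Since $\theta_\phi$ is Lipschitz and the variance of $\xi(r)$ is bounded,
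\[
\sup_\zeta|p^\rho_\mu f_L(L\zeta)-\bar p_\mu(\zeta)|\le C/L,
\]
and the same holds for $\nu$.

Suppose that \eqref{eq:sup} fails. Then there are $\kappa,\eps>0$ such that $\bar p_\mu\le\kappa-\eps$ on $\{|\zeta|\le1+\eps\}$ and $\bar p_\nu\ge\kappa+2\eps$ on $\{|\zeta+1|\le\eps\}$. For large $L$, \eqref{eq:test} with $x=-L$ gives
\[
C\,\gamma^\rho_{-L}\big(|y|>(1+\eps)L\big)\ \ge\ \eps\,\gamma^\rho_{-L}\big(|y+L|\le\eps L\big).
\]
If $\rho=0$, this contradicts the Gaussian decay of $\gamma$. If $\rho>0$, then $\xi(t)/L\to-e^{-at}$ as $L\to\infty$. So the left side tends to zero while the right side stays bounded away from zero, which is again a contradiction.
\end{proof}

\section{The orders induced by the value}\label{sec:orders}

\subsection{Dimension at least two}

\begin{theorem}\label{th:blackwell}
Let $n\ge2$ and $\rho>0$, and let $\mu,\nu$ be lags. The following are equivalent.
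\begin{enumerate}[(i)]
\item $\mu\preceq_*\nu$.
\item $V^\rho_\mu\le V^\rho_\nu$ on $\R^n$ for every cost.
\item $\Lambda_\mu\le\Lambda_\nu$ for every cost.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:garbling}, (i) implies (ii) and (iii). Assume (ii) or (iii); in the second case put $\rho=0$ in what follows.

\emph{Step 1.} We show that \eqref{eq:test} holds in dimension one for every $f\in C_b^2(\R)$, monotone or not. Choose a smooth convex $\Phi$ with bounded first and second derivatives such that $\Phi'(t)=t$ for $|t|\le\sup|f|$. For $\eta>0$ let
\[
g_\eta(y)=\frac1\eta\Big[\Phi\big(\eta y_2-f(y_1)\big)+\frac B2y_1^2\Big],\qquad B=\sup|\Phi'|\,\sup|f''| .
\]
With $\mathbf v=-f'(y_1)\mathbf e_1+\eta\mathbf e_2$ we have
\[
\eta D^2g_\eta=\Phi''\,\mathbf v\otimes\mathbf v+(B-\Phi'f'')\,\mathbf e_1\otimes\mathbf e_1\ge0 .
\]
So Lemma \ref{lem:small} applies with $\mathbf e=\mathbf e_2$. As $\eta\downarrow0$, the functions $-\partial_2g_\eta=-\Phi'(\eta y_2-f(y_1))$ converge pointwise and boundedly to $f(y_1)$. The claim follows by dominated convergence.

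\emph{Step 2.} Let $k_\mu(r)=e^{-\rho r}K_\mu(r)$, define $k_\nu$ likewise, and set $S\phi(t)=\int_0^\infty k_\mu(r)\phi(t+r)\,dr$. Lemma \ref{lem:scale} with $b=0$ gives
\[
\int_0^\infty k_\nu\phi\,dr\le\sup_{t\ge0}S\phi(t)\qquad\forall\phi\in\mathcal D .
\]
Applying this to $\pm\phi$, we see that $S\phi\mapsto\int k_\nu\phi$ is a well defined linear functional on the subspace $S\mathcal D$ of $C_0([0,\infty))$. It is dominated by the sublinear functional $\sup$. By the Hahn--Banach and Riesz theorems it is represented by a nonnegative finite measure $\tau_0$ on $[0,\infty)$. This means that $k_\nu=k_\mu*\tau_0$ almost everywhere.

With $\tau(ds)=e^{\rho s}\tau_0(ds)$ we get $K_\nu=K_\mu*\tau$. Extend the kernels by zero to negative times and apply $\frac d{dr}+a$ in the sense of distributions. This gives $\nu=\mu*\tau$. Since $\tau\ge0$, it has mass one and compact support.
\end{proof}

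\begin{remark}
If $\mu$ is not a pure delay, then $\mu\preceq_*\delta_m$ fails for every $m$. So, when $n\ge2$, for each $m$ there is a cost with $\Lambda_{\delta_m}<\Lambda_\mu$. Assumption \ref{hp:grad} therefore cannot be removed from Theorem \ref{th:worst}.
\end{remark}

\subsection{Dimension one: long-run average costs}

We first show that an earlier delivery can be harmful.

\begin{prop}\label{prop:faster}
Let $n=1$, $g(y)=y^2$, $h=0$, $U=[-R,R]$, and
\[
\mu=\tfrac25\delta_0+\tfrac35\delta_1,\qquad\nu=\tfrac25\delta_0+\tfrac25\delta_1+\tfrac15\delta_2 .
\]
Then $\mu\preceq_a\nu$, but $\Lambda_\mu>\Lambda_\nu$ for $R$ large.
\end{prop}
\begin{proof}
The lag $\mu$ is obtained from $\nu$ by moving mass to the left, so $\mu\preceq_a\nu$.

The polynomial $2+2\zeta+\zeta^2$ has no zeros in the closed unit disc. Hence $\nu*\iota=\delta_0$ for a signed measure $\iota$ on $\{0,1,2,\dots\}$ of finite total variation $\|\iota\|$. Let $R'=R/\|\iota\|$, and let $u^0=-R'\operatorname{sign}(y)$ be the feedback control of the system without delay. The control $\iota*u^0$ takes values in $U$ and produces the same state under $\nu$. The invariant density of this state is proportional to $\exp(-(ay^2+2R'|y|)/\sigma^2)$. By \eqref{eq:contr}, $\Lambda_\nu$ is at most its second moment, so $\Lambda_\nu\to0$ as $R\to\infty$.

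On the other hand, the Laplace transform of $\mu$, and hence that of $K_\mu$, vanishes at $\lambda=\alpha+i\pi$, where $\alpha=\log\frac32$. Fix $t\ge0$ and put $Z=\int_t^\infty e^{-\bar\lambda(s-t)}dW(s)$. Every control satisfies $\E[u(s)Z]=0$ for $s\le t$. By \eqref{eq:sol} the control therefore does not contribute to
\[
\int_0^\infty e^{-\lambda r}\,\E[y^\mu(t+r)Z]\,dr=\int_0^\infty e^{-\lambda r}\,\E[\xi(t+r)Z]\,dr=\frac\sigma{2\alpha(\lambda+a)} .
\]
Since $\E|Z|^2=1/(2\alpha)$, the Cauchy--Schwarz inequality gives
\[
\int_0^\infty e^{-\alpha r}\,\E[y^\mu(t+r)^2]\,dr\ge\frac{\sigma^2}{2|\lambda+a|^2}=:c_0 .
\]
Integrating against $\rho e^{-\rho t}dt$ with $\rho<\alpha$, we get $\rho V^\rho_\mu\ge(\alpha-\rho)c_0$. So $\Lambda_\mu\ge\alpha c_0$ for every $R$.
\end{proof}

\begin{theorem}\label{th:scalar}
Let $n=1$, and write $\mu\preceq\nu$ if $\Lambda_\mu\le\Lambda_\nu$ for every cost. For all lags $\mu,\nu$ and all $m\ge0$ the following hold.
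\begin{enumerate}[(i)]
\item $\mu\preceq\delta_m$ if and only if $\int e^{as}\mu(ds)\le e^{am}$.
\item $\delta_m\preceq\mu$ if and only if $m\le\min\supp\mu$.
\item $\mu\preceq_*\nu\ \Rightarrow\ \mu\preceq\nu\ \Rightarrow\ \mu\preceq_a\nu$. Neither implication can be reversed in general.
\end{enumerate}
\end{theorem}
\begin{proof}
The first implication in (iii) is Lemma \ref{lem:garbling}. For the second, let $\mu\preceq\nu$ and let $\phi\in\mathcal D$ be nonincreasing. Then $g(y)=-\int_0^y\theta_\phi(\zeta/L)\,d\zeta$ is convex. Lemmas \ref{lem:small} and \ref{lem:scale} give \eqref{eq:sup} with $\rho=b=0$, and the supremum is attained at $t=0$. Thus
\begin{equation}\label{eq:ssd}
\int_0^\infty K_\nu\phi\,dr\le\int_0^\infty K_\mu\phi\,dr .
\end{equation}
Approximating the functions $\mathbf 1_{[0,t]}$ by such $\phi$, we obtain $\mu\preceq_a\nu$.

By \eqref{eq:dirac}, this proves necessity in (i) and (ii). Sufficiency in (ii) follows from Lemma \ref{lem:garbling}. If $m(\mu)\le m$, then $\Lambda_\mu\le\Lambda_{\delta_{m(\mu)}}\le\Lambda_{\delta_m}$ by Theorem \ref{th:worst} and Lemma \ref{lem:garbling}, which completes (i).

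Finally, (i) with $\mu$ not a pure delay shows that the first implication in (iii) cannot be reversed. Proposition \ref{prop:faster} shows the same for the second.
\end{proof}

\subsection{Dimension one: discounted increasing utilities}

\begin{assumption}\label{hp:mono}
We have $n=1$ and $U\subset[0,\infty)$. The utility $F=-g$ is nondecreasing, of class $C^3$, and
\[
\tfrac{\sigma^2}2F'''(y)-ayF''(y)\le\rho F'(y)\qquad\forall y\in\R .
\]
\end{assumption}

This impatience condition says that, without control, the expected marginal utility does not grow faster than the discount rate. For example, it holds for $F'(y)=\sqrt{1+y^2}-y$ when $\rho\ge\sigma^2+a$.

\begin{theorem}\label{th:monotone}
Let $n=1$. Then $\mu\preceq_a\nu$ if and only if $V^\rho_\mu\le V^\rho_\nu$ on $\R$ for every $\rho>0$ and every cost satisfying Assumption \ref{hp:mono} with that $\rho$.
\end{theorem}
\begin{proof}
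Let $\mu\preceq_a\nu$, and use the same control $u\ge0$ for both lags. Put $H(t)=e^{-\rho t}F'(y^\mu(t))$. By It\^o's formula, Assumption \ref{hp:mono} and $F''\le0$, the process $H$ is a nonnegative local supermartingale, hence a supermartingale. By concavity and \eqref{eq:sol},
\begin{align*}
J^\rho_\nu(x;u)-J^\rho_\mu(x;u)&\ge\E\int_0^\infty H(t)\big(y^\mu(t)-y^\nu(t)\big)dt\\
&=\int_0^\infty\!\!\int_0^\infty\E[u(s)H(s+r)]\,(K_\mu-K_\nu)(r)\,dr\,ds .
\end{align*}
The function $r\mapsto\E[u(s)H(s+r)]$ decreases to zero. It is thus almost everywhere a nonnegative mixture of the functions $\mathbf 1_{[0,t]}$, and the inner integral is nonnegative.

Conversely, fix $\rho>0$ and a nonincreasing $\phi\in\mathcal D$, and let $F'=1+\theta_\phi(\cdot/L)$. Then $F'\ge1$, $F''\le0$, $yF''(y)\ge0$ and $|F'''|\le C/L^2$. So Assumption \ref{hp:mono} holds for large $L$. Lemmas \ref{lem:small} and \ref{lem:scale} give \eqref{eq:sup} with $b=1$, and the supremum is attained at $t=0$. Let $\rho\downarrow0$. Since $\int K_\mu=\int K_\nu$, we obtain \eqref{eq:ssd}, and hence $\mu\preceq_a\nu$.
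\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Optimal advertising with carryover}

Consider the goodwill model of \cite[Section 6.1]{deFeo} with $a_0<0$, without distributed forgetting and with constant volatility:
\[
dy(t)=\Big[a_0y(t)+b_0u(t)+\int_{-d}^0p_1(s)u(t+s)\,ds\Big]dt+\sigma_0\,dW(t),\qquad u(t)\in[0,\bar u].
\]
Here $b_0\ge0$ and $p_1\ge0$ are not both zero. Rescaling the control, we may assume $b_0+\int p_1=1$. This is \eqref{eq:state} with $a=-a_0$ and $\mu(ds)=b_0\delta_0(ds)+p_1(-s)\,ds$. The function $V^\rho_\mu(x)$ is the value function of \cite{deFeo} at the point $(x,0)$ of the Hilbert space.

By Theorem \ref{th:scalar}, for every cost satisfying Assumption \ref{hp:cost},
\[
\Lambda_{\delta_{m_-}}\le\Lambda_\mu\le\Lambda_{\delta_{m_+}},\qquad m_-=\min\supp\mu,\quad m_+=\frac1{|a_0|}\log\Big(b_0+\int_{-d}^0e^{a_0s}p_1(s)\,ds\Big).
\]
Neither $m_-$ nor $m_+$ can be improved uniformly over the costs. Both bounds are computed from the ordinary differential equation \eqref{eq:HJB}.

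In terms of the infinite-dimensional state $(Y_0,Y_1)$ of \cite[Theorem 3.2]{deFeo}, the position \eqref{eq:position} is
\[
z(t)=Y_0(t)+\int_{-d}^0e^{a_0s}Y_1(t)(s)\,ds .
\]
By Theorem \ref{th:worst}, a nonincreasing spending rule based on this single number does at least as well as the optimum for the pure delay $m_+$, up to an error which is bounded uniformly in $\rho$. The same rule works for all carryover profiles with the same $m_+$.

\subsection{Optimal investment with time-to-build}

If capital depreciates at rate $a>0$ and the volatility is constant, Theorem \ref{th:scalar} compares gradual completion with completion at a single date. For instance, completion at a uniform rate over $[0,d]$ is at least as profitable in the long run as completion at time $m$, for every cost, exactly when
\[
m\ge\frac1a\log\frac{e^{ad}-1}{ad}.
\]
This threshold is strictly larger than the mean construction time $d/2$.

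The model of \cite[Section 6.2]{deFeo} has no depreciation, nonnegative investment and a bounded volatility $\sigma_0(u)$. Suppose that the instantaneous effect of investment is linear, so that the drift is given by a lag $\mu$, and that no orders are pending at time zero. The sufficiency part of Theorem \ref{th:monotone} then keeps its proof, with $K_\mu(t)=\mu([0,t])$, because the stochastic integral cancels in $y^\mu-y^\nu$.

Precisely, let the production function $F\in C^3$ be concave, nondecreasing and of polynomial growth, with $\frac12\sigma_0(u)^2F'''\le\rho F'$ for all $u\in U$. If
\[
\int(t-s)^+\mu(ds)\ge\int(t-s)^+\nu(ds)\qquad\forall t\ge0,
\]
then every investment plan earns at least as much under $\mu$ as under $\nu$.

\begin{thebibliography}{99}

\bibitem{AFPV} R.~A\"id, S.~Federico, H.~Pham, B.~Villeneuve, \emph{Explicit investment rules with time-to-build and uncertainty}, J. Econom. Dynam. Control 51 (2015), 240--256.

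\bibitem{Artstein} Z.~Artstein, \emph{Linear systems with delayed controls: a reduction}, IEEE Trans. Automat. Control 27 (1982), 869--879.

\bibitem{Blackwell} D.~Blackwell, \emph{Equivalent comparisons of experiments}, Ann. Math. Statist. 24 (1953), 265--272.

\bibitem{deFeo} F.~de Feo, \emph{Stochastic optimal control problems with delays in the state and in the control via viscosity solutions and applications to optimal advertising and optimal investment problems}, arXiv preprint, 2023.

\bibitem{Ekern} S.~Ekern, \emph{Time dominance efficiency analysis}, J. Finance 36 (1981).

\bibitem{FFFG} G.~Fabbri, S.~Faggian, S.~Federico, F.~Gozzi, \emph{Optimal control in infinite dimensional spaces and economic modeling: state of the art and perspectives}, arXiv:2509.19909.

\bibitem{GM06} F.~Gozzi, C.~Marinelli, \emph{Stochastic optimal control of delay equations arising in advertising models}, in Stochastic Partial Differential Equations and Applications VII, Chapman \& Hall/CRC, 2006.

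\bibitem{GM17} F.~Gozzi, F.~Masiero, \emph{Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing}, SIAM J. Control Optim. 55 (2017), 2981--3012.

\bibitem{GM23} F.~Gozzi, F.~Masiero, \emph{Lifting partial smoothing to solve HJB equations and stochastic control problems}, arXiv:2306.06016.

\bibitem{Harge} G.~Harg\'e, \emph{A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces}, Probab. Theory Related Fields 130 (2004), 415--440.

\bibitem{KS} S.~Karlin, H.~Scarf, \emph{Inventory models of the Arrow--Harris--Marschak type with time lag}, in Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958.

\bibitem{Lehmann} E.~L.~Lehmann, \emph{Comparing location experiments}, Ann. Statist. 16 (1988), 521--533.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

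\bibitem{Pham} H.~Pham, \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}, Springer, 2009.

\bibitem{QD} L.~Qiu, E.~J.~Davison, \emph{Performance limitations of non-minimum phase systems in the servomechanism problem}, Automatica 29 (1993), 337--349.

\bibitem{Song} J.-S.~Song, \emph{The effect of leadtime uncertainty in a simple stochastic inventory model}, Management Sci. 40 (1994), 603--613.

\bibitem{SW} A.~L.~Stolyar, Q.~Wang, \emph{Exploiting random lead times for significant inventory cost savings}, Oper. Res. 70 (2022).

\end{thebibliography}

\end{document}
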